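# AN ORACLE INEQUALITY AND THE BEST RATE FOR KERNEL ESTIMATES OF THE TAIL INDEX

Claude

*Autonomous unpublished manuscript*

For independent observations with a regularly varying tail, we choose both the kernel and the bandwidth of the Csörgő–Deheuvels–Mason estimate from the data. No smoothness or second order condition is imposed. The benchmark is the least value of "variance plus squared maximal bias" over all bandwidths up to $1/4$ and all signed kernels on $(0,1)$ of $L^2$ norm at most $R$. Given a bound on the increments of the log-quantile function, our mean square error is within a factor of order $R^2\log n$ of this benchmark. For $R\ge2$ no estimate achieves a factor of smaller order.

We also determine, for each distribution, the best exponent of convergence that a fixed kernel can give in this criterion. It is $\alpha^*/(2\alpha^*+1)$, where $\alpha^*$ is the abscissa up to which a Mellin transform of the tail continues meromorphically, subject to a condition on its poles and one on its growth. A single estimate attains every smaller exponent, for all distributions at once.

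*AMS subject classifications.* Primary 62G32, 62G05; secondary 62C20, 30H10.

*Key words and phrases.* Regular variation, Hill estimate, signed kernels, adaptive estimation, Mellin transform, Hardy spaces.

## 1. Introduction and results

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$ and quantile function $Q$. Put $\ell(s)=\log^+Q(1-s)$ for $0<s<1$, where $\log^+x=\log\max(x,1)$. If $1-F$ varies regularly with exponent $-a<0$, the following conditions hold with $\gamma=1/a$ and some $A\ge1$.

(F1) $\ell(s)/\log(1/s)\to\gamma\in(0,\infty)$ as $s\downarrow0$.

(F2) $\ell(s/2)-\ell(s)\le A$ for $0<s\le1/2$.

These are our only standing assumptions. We write $\mathcal F(A)$ for the class they define, and we wish to estimate $\gamma$.

A *kernel* is a real Borel function $K$, vanishing outside $(0,1)$, with $\int K=1$ and $\|K\|^2=\int K^2<\infty$. It may change sign. For a bandwidth $\lambda$, let

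$$\gamma_n(\lambda,K)=\sum_{1\le j<n\lambda}\frac{j}{n\lambda}K\Big(\frac j{n\lambda}\Big)\{\log^+X_{n-j+1,n}-\log^+X_{n-j,n}\}.\tag{1}$$

This is the reciprocal of the estimate of $a$ due to Csörgő, Deheuvels and Mason (1985), hereafter CDM. Apart from rounding, the constant kernel gives the estimate of Hill (1975). Let $\nu$ be the measure on $(0,1]$ with $\nu((s,1])=\ell(s)$. The population version of (1) and the bias are

$$\gamma(\lambda,K)=\int\frac s\lambda K\Big(\frac s\lambda\Big)\,\nu(ds),\qquad \beta(\lambda,K)=\gamma(\lambda,K)-\gamma .$$

They exist for almost every $\lambda$. For their limit law CDM use a condition stronger than regular variation.

(F3) Near zero, $\nu(ds)=\{\gamma+b(s)\}\,ds/s$, where $b(s)\to0$ as $s\downarrow0$.

Under (F3), if $K$ is right continuous and of bounded variation, $\lambda\to0$ and $n\lambda\to\infty$, then

$$\sqrt{n\lambda}\,\{\gamma_n(\lambda,K)-\gamma-\beta(\lambda,K)\}\to_d N(0,\gamma^2\|K\|^2).\tag{2}$$

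See their Theorem 1 and Remark 5; the expansion in their Lemmas 9 and 16 is linear in $K$. Thus $\|K\|^2\ge1$ is the factor by which the variance exceeds that of Hill's estimate on the same order statistics.

CDM asked for the optimal $K$ and $\lambda$. They found them for nonnegative kernels in the model of Hall (1982), where the bias behaves like a power $\lambda^\alpha$. The solution depends on unknown parameters and has error of order $n^{-\alpha/(2\alpha+1)}$. They pointed out that signed kernels may do better, and they left the data-driven choice open.

Later work has mainly taken two directions. The first selects the bandwidth of a given estimate: see Hall and Welsh (1985), Drees and Kaufmann (1998), Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015), and, under regular variation alone, Lederer, Sabourin and Taheri (2025). In Hall's model the target is the rate just mentioned, which is minimax when only the size of the bias is restricted (Hall and Welsh, 1984; Drees, 2001).

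The second direction assumes a form for the leading bias term and removes it, as in Feuerverger and Hall (1999), Beirlant et al. (1999) and Caeiro, Gomes and Pestana (2005). Zhou (2026) removes a prescribed number of terms whose exponents are multiples of one unknown parameter.

We assume no form for the bias, and consider two questions which, to our knowledge, have remained open.

1. Can the data match the best kernel and bandwidth, whatever $F$ may be?
2. For a given $F$, how good is the best kernel?

Our criterion is that of CDM, with the bias replaced by its monotone envelope:

$$B(\lambda,K)=\operatorname*{ess\,sup}_{0<u<\lambda}|\beta(u,K)|,\qquad M(n,\lambda,K)=\frac{\|K\|^2}{n\lambda}+B(\lambda,K)^2 .$$

The envelope is customary in oracle inequalities. It gives no credit for an accidental zero of the bias at one bandwidth. For $R\ge1$ the benchmark is

$$M_n(F,R)=\inf\{M(n,\lambda,K):\ 0<\lambda\le1/4,\ \|K\|\le R\}.$$

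Our method is to plot the estimate against the bandwidth and to choose the kernel that makes the plot flat. One might fear that so free a search would produce a plateau at the wrong height. It cannot, because kernels act by convolution and convolutions commute. Two kernels of moderate norm must place their plateaus at nearly the same height.

Let $n\ge4$ and $m=\lceil\log n\rceil$, and let $\tilde\gamma_n(\lambda,K)$ be the sum (1) restricted to $j>m$. Let $L_j$ be the Laguerre polynomials. The functions $e_j(v)=L_j(\log(1/v))$, $j\ge0$, form an orthonormal basis of $L^2(0,1)$ with $e_0=1$. For a real polynomial $\varphi(w)=\sum\varphi_jw^j$ with $\varphi(0)=1$, put

$$K_\varphi=\sum_j\varphi_j(e_j-e_{j+1}),\qquad\|\varphi\|_\infty=\max_{|w|=1}|\varphi(w)| .$$

Then $K_\varphi$ is a kernel. The height $c$ and the roughness $d\ge0$ of its plot are given by

$$c(\lambda,\varphi)=\frac1\lambda\int_0^\lambda\tilde\gamma_n(u,K_\varphi)\,du,\qquad d(\lambda,\varphi)^2=\frac1\lambda\int_0^\lambda\{\tilde\gamma_n(u,K_\varphi)-c(\lambda,\varphi)\}^2du .$$

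Set $\tau(\lambda)=C_0A\{\log n/(n\lambda)\}^{1/2}$, where $C_0\ge9$ is the absolute constant of Lemma 4. Call $(\lambda,\varphi)$ *admissible* if $\lambda\in[1/n,1/4]$ is a power of 2 and

$$\deg\varphi\le n^2,\qquad\|\varphi\|_\infty\le2R,\qquad d(\lambda,\varphi)\le4R\,\tau(\lambda).$$

The smallest such $\lambda$ is always admissible with $\varphi=1$, since then $d=0$. Let $(\hat\lambda,\hat\varphi)$ be a measurable choice of admissible pair minimizing

$$J(\lambda,\varphi)=d(\lambda,\varphi)+\|\varphi\|_\infty\,\tau(\lambda).$$

For each $\lambda$ this is a convex problem on a compact set of finite dimension. Our estimate $\hat\gamma_n$ is the point of $[0,2A]$ nearest to $c(\hat\lambda,\hat\varphi)$.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $A,R\ge1$, $n\ge4$ and $F\in\mathcal F(A)$. With probability at least $1-C/n$,*

$$|\hat\gamma_n-\gamma|\le40R\,\max\{\|K\|\tau(\lambda),\,B(\lambda,K)\}$$

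*for all $0<\lambda\le1/4$ and all kernels with $\|K\|\le R$. Moreover,*

$$E(\hat\gamma_n-\gamma)^2\le CA^2R^2(\log n)\,M_n(F,R).$$

The factor $R^2\log n$ has the right order in both variables.

**THEOREM 2.** *There is an absolute constant $c_0>0$ such that, for every $R\ge2$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_F\ \frac{E(T_n-\gamma)^2}{(\log n)\,M_n(F,R)}\ge c_0R^2 .$$

*The infimum is over all estimates, and the supremum is over the $F\in\mathcal F(1)$ that satisfy (F3).*

For the second question we introduce the transform

$$\Phi(z)=\int s^{-z}\,\nu(ds)=\int_1^\infty\{1-F(x)\}^{-z}\,\frac{dx}x,\qquad\operatorname{Re}z<0 .$$

For the standard Pareto law it is $-\gamma/z$. Let $\alpha^*=\alpha^*(F)$ be the supremum of the $\alpha>0$ such that $\Phi$ extends meromorphically to $\operatorname{Re}z<\alpha$, with

$$\sum_j\frac1{1+|z_j|^2}<\infty,\qquad\int_0^\alpha\!\!\int_{-\infty}^\infty\frac{\log^+|\Phi(x+iy)|}{1+y^2}\,dy\,dx<\infty .\tag{3}$$

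Here the $z_j$ are the poles in that half-plane, counted with multiplicity. Put $\alpha^*=0$ if there is no such $\alpha$. Let $\kappa^*=\alpha^*/(2\alpha^*+1)$, with $\kappa^*=1/2$ when $\alpha^*=\infty$.

**THEOREM 3.** *Assume (F1–2).*

(i) *$\alpha^*$ is the supremum of the $\alpha\ge0$ for which some kernel has $B(\lambda,K)=O(\lambda^\alpha)$ as $\lambda\to0$.*

(ii) *$\kappa^*$ is the supremum of the $\kappa\ge0$ for which some fixed kernel has $\inf_{\lambda\le1/4}M(n,\lambda,K)=O(n^{-2\kappa})$.*

(iii) *If (F3) also holds, $\kappa^*$ is the supremum of the $\kappa\ge0$ for which $\gamma_n(\lambda_n,K)-\gamma=O_P(n^{-\kappa})$ for some fixed right continuous kernel of bounded variation and some nonrandom bandwidths with $\lambda_n\to0$, $n\lambda_n\to\infty$ and $\lambda_{n+1}/\lambda_n=1+O(n^{-1/2})$.*

This exponent can be reached without any knowledge of $F$. Let $k=\lfloor\sqrt n\rfloor$ and $\bar\gamma_n=\log^+X_{n-k,n}/\log(n/k)$, a variant of the estimate of De Haan and Resnick (1980). Compute $\hat\gamma_n$ with $A=R=\log n$, and put

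$$\gamma_n^*=\hat\gamma_n\ \text{ if }\ |\hat\gamma_n-\bar\gamma_n|\le(\log n)^{-1/2},\qquad\gamma_n^*=\min(\bar\gamma_n,\log n)\ \text{ otherwise.}$$

**THEOREM 4.** *For every $F$ satisfying (F1–2), and in particular for every regularly varying tail, $E(\gamma_n^*-\gamma)^2\to0$ and*

$$E(\gamma_n^*-\gamma)^2=O(n^{-2\kappa})\qquad\text{for all }\kappa<\kappa^*(F).$$

**THEOREM 5.** *Let $0<\alpha<\infty$ and let $T_n$ be any sequence of estimates. There is an $F$ satisfying (F1–3), with $\alpha^*(F)=\alpha$, such that*

$$\limsup_{n\to\infty}P\{|T_n-\gamma|\ge\tfrac14n^{-\alpha/(2\alpha+1)}\}>0 .$$

**REMARK 1.** The competing kernel in Theorem 1 may depend on both $F$ and $n$. By Lemma 1 below, $c(\lambda,\varphi)=\tilde\gamma_n(\lambda,K_{(1-w)\varphi})$. So $\hat\gamma_n$ is itself a trimmed and truncated kernel estimate. We do not obtain its limit law, and we have not tried to make the constants small.

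**REMARK 2.** Competing with an unknown convolution filter is an idea from signal processing; see Juditsky and Nemirovski (2009). Commutativity also underlies the selection rule of Goldenshluger and Lepski (2008). For signals in Gaussian noise, the upper and lower bounds discussed by Juditsky and Nemirovski differ by a power of the norm of the filter. Ours agree for two reasons: a kernel plot on $(0,\lambda)$ depends only on the tail over $(0,\lambda)$, and Lemma 3 replaces any square integrable kernel by a bounded operator of comparable norm. We do not close the gap in their model. The constraint on $d$ is in the spirit of Lepski (1990), and the proof of Theorem 2 follows the two-point argument of that paper and of Brown and Low (1996).

**REMARK 3.** As is classical for Mellin transforms, a pole of $\Phi$ corresponds to a power term in the bias. A zero of $\hat K(z)=\int_0^1v^zK(v)\,dv$ removes that term. For Hill's kernel, and for the optimal CDM kernels $(1+1/\alpha)(1-v^\alpha)$, the function $\hat K$ has no zeros. By (10) below, these kernels cannot pass the first nonzero singularity of $\Phi$. Theorem 3 shows that signed kernels can pass infinitely many poles, and that they are stopped only by a singularity of another kind or by the failure of (3).

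**REMARK 4.** Theorem 3 concerns kernels that do not change with $n$. It does not limit other procedures at a particular $F$. For arbitrary estimates, Theorem 5 shows only that the exponent cannot be improved as a function of $\alpha^*$.

**EXAMPLES.** In (a)–(d) below we find laws with $\alpha^*=\infty$. For all of them, the same estimate $\gamma_n^*$ has error $O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

(a) Suppose that $\ell(s)-\gamma\log(1/s)$ is a constant, plus a finite linear combination of terms $s^\zeta(\log s)^r$ with $\operatorname{Re}\zeta>0$ and integer $r\ge0$, plus $O(s^\alpha)$. Since $\Phi(z)=-z\int_0^1s^{-z-1}\ell(s)\,ds$, we get $\alpha^*\ge\alpha$. Expansions to all orders hold for the Fréchet and generalized Pareto laws, and for stable laws with $a\ne1$ and a heavy right tail. For the Fréchet law the optimal nonnegative CDM kernel gives $n^{-1/3}$.

(b) Let $X$ be the integer part of a standard Pareto variable, so that (F3) fails. With $\zeta$ the Riemann zeta function,

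$$\Phi(z)=\sum_{j\ge2}j^{az}\log\frac j{j-1}=\sum_{r\ge1}\frac{\zeta(r-az)-1}r .$$

In each vertical strip this has finitely many poles and polynomial growth.

(c) Let $Q(1-qs)=q^{-\gamma}Q(1-s)$ for small $s$, with $q\in(0,1)$ unknown. The St. Petersburg law is an example, and its tail is not regularly varying. Here $\Phi=E_1+E_2/(1-q^{-z})$, where $E_1$ and $E_2$ are entire and bounded on vertical strips. Hence (3) holds for every $\alpha$.

(d) Let $\nu(ds)=\{\gamma+b(s)\}\,ds/s$ with $b(s)=\gamma\sum_{j\ge1}3^{-j}s^{1/j}\cos(j\log s)$. Then

$$\Phi(z)=-\frac\gamma z+\frac\gamma2\sum_{j\ge1}3^{-j}\Big\{\frac1{z_j-z}+\frac1{\bar z_j-z}\Big\},\qquad z_j=\frac1j+ij,$$

and (3) follows from $\log^+|\Phi|\le|\Phi|$. The tail is regularly varying, but the poles approach the imaginary axis. By Remark 3, neither Hill's kernel nor the optimal CDM kernels have bias $O(\lambda^\varepsilon)$ for any $\varepsilon>0$. The same is true after any finite number of terms is deleted from $b$.

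(e) If instead $b(s)=\int_\alpha^{\alpha+1}s^t\,dt$ with $\alpha>0$, then $\Phi$ has a branch point at $\alpha$ and $\alpha^*=\alpha$. No fixed kernel improves on Hill's exponent. If $1-F(x)\sim x^{-a}(\log x)^r$ with $r\ne0$, then $\alpha^*=0$ by (11) below.

## 2. Proof of the theorems

The proof of Theorem 1 has three parts. Section 2.1 shows that two flat plots have nearly the same height. Section 2.2 converts any competing kernel into a polynomial whose population plot is flat at height $\gamma$. Section 2.3 bounds the sampling error of all plots at once. We treat the transform $\Phi$ in Section 2.4 and the lower bounds in Section 2.5. Until the end of Section 2.3, $F\in\mathcal F(A)$, $0<\lambda\le1/4$, and $C$ denotes absolute constants.

### 2.1 Preliminaries: comparison of two plateaus

Write

$$\|f\|_\lambda^2=\frac1\lambda\int_0^\lambda f^2,\qquad Hf(u)=\frac1u\int_0^uf,\qquad S=I-H .$$

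By Hardy's inequality $H$ is bounded on $L^2(0,\lambda)$. It commutes with dilations and with restriction to a shorter interval. The identity $L_j'-L_{j-1}'=-L_{j-1}$ gives $\{v(e_j-e_{j-1})\}'=e_j$. Therefore $Se_0=0$ and $Se_j=e_{j-1}$ for $j\ge1$. That $S$ is a backward shift was observed by Brown, Halmos and Shields (1965).

For fixed $\lambda$, identify $f$ with the power series $\sum f_jw^j$, where $f_j=\int_0^1f(\lambda v)e_j(v)\,dv$. This is an isometry onto the Hardy space $\mathcal H^2$ of the unit disc. All Taylor coefficients are taken real, and we refer to Garnett (1981, Chapters I and II) for standard facts on Hardy spaces. For $\omega\in\mathcal H^\infty$ let $\omega(S)$ be the adjoint of multiplication by $\omega$. For polynomials this is the usual meaning. We have

$$\|\omega(S)f\|_\lambda\le\|\omega\|_\infty\|f\|_\lambda,\qquad\omega(S)1=\omega(0).\tag{4}$$

We use the notation $\gamma(u,K)$ and $\tilde\gamma_n(u,K)$ for all $K\in L^2(0,1)$. Put

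$$h=\gamma(\cdot,e_0),\quad p=Hh,\qquad h_n=\tilde\gamma_n(\cdot,e_0),\quad p_n=Hh_n .$$

Let $\ell_n(s)=\log^+X_{n-j,n}$ with $j=\max(m,\lfloor ns\rfloor)$. Then $\tilde\gamma_n(u,K)$ is obtained from $\gamma(u,K)$ by substituting $\ell_n$ for $\ell$.

**LEMMA 1.** *The functions $h$ and $p$ take values in $[0,2A]$ on $(0,1/2]$. For $K\in L^2(0,1)$, the function $\gamma(\cdot,K)$ is integrable on $(0,1/4)$, and there*

$$H\gamma(\cdot,K)(u)=\int_0^1K(v)h(uv)\,dv.\tag{5}$$

*Almost everywhere on $(0,1/4)$,*

$$h=-S\ell,\qquad\gamma(\cdot,e_j)=S^jh,\qquad\gamma(\cdot,K_\varphi)=\varphi(S)p .$$

*These identities also hold for $\ell_n$, $h_n$, $p_n$ and $\tilde\gamma_n$.*

**PROOF.** We have $h(u)=u^{-1}\int_{(0,u)}s\,\nu(ds)$. A dyadic decomposition and (F2) give $0\le h\le2A$, and hence the same bounds for $p$. Integration by parts gives $h=H\ell-\ell$ at the continuity points of $\ell$.

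By Fubini's theorem both sides of (5) equal

$$\frac1u\int_{(0,u)}s\int_{s/u}^1\frac{K(v)}v\,dv\ \nu(ds).$$

The same computation with $|K|$ justifies the interchange, because $h$ is bounded.

For $K=e_j$, the right side of (5) is the $j$th coefficient of $h$ on $(0,u)$. This is the zeroth coefficient of $S^jh$, namely $HS^jh(u)$. As $H$ is injective, $\gamma(\cdot,e_j)=S^jh$. Hence $\gamma(\cdot,K_\varphi)=\varphi(S)(I-S)h=\varphi(S)p$. The proofs for $\ell_n$ are identical. ∎

**LEMMA 2.** *If $\lambda_1\le\lambda_2\le1/4$, $c_i=c(\lambda_i,\varphi_i)$ and $d_i=d(\lambda_i,\varphi_i)$, then*

$$|c_1-c_2|\le\|\varphi_2\|_\infty\,d_1+\|\varphi_1\|_\infty\,d_2\,(\lambda_2/\lambda_1)^{1/2}.$$

**PROOF.** Polynomials in $S$ commute, and each $\varphi_i(S)$ fixes constants. Thus on $(0,\lambda_1)$,

$$c_2-c_1=\varphi_2(S)\{\varphi_1(S)p_n-c_1\}-\varphi_1(S)\{\varphi_2(S)p_n-c_2\}.$$

Take the norm $\|\cdot\|_{\lambda_1}$, and use (4), Lemma 1 and $\|f\|_{\lambda_1}\le(\lambda_2/\lambda_1)^{1/2}\|f\|_{\lambda_2}$. ∎

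### 2.2 The bias term

The variance of a kernel estimate is governed by an $\mathcal H^2$ norm, whereas Lemma 2 needs an $\mathcal H^\infty$ norm. The next lemma passes from one to the other at the cost of a constant.

**LEMMA 3.** *Let $K$ be a kernel and $\rho=\|K\|$. There is a real polynomial $\varphi$ of degree at most $n^2$ such that $\varphi(0)=1$, $\|\varphi\|_\infty\le\sqrt2\rho$ and*

$$\|\varphi(S)p-\gamma\|_\lambda\le\sqrt2\,B(\lambda,K)+9A\rho\,n^{-1/2}.$$

**PROOF.** Write $B=B(\lambda,K)$, which we may assume finite, and $x=p-\gamma$.

STEP 1. Expand $K=\sum\psi_je_j$. Then $\psi(w)=\sum\psi_jw^j$ has $\psi(0)=1$ and $\mathcal H^2$ norm $\rho$. By Lemma 1,

$$y(u):=H\beta(\cdot,K)(u)=\int_0^1K(v)\{h(uv)-\gamma\}\,dv=\sum_j\psi_jS^jx(u).$$

The series converges uniformly, since $h$ is bounded. Clearly $\|y\|_\lambda\le B$. For a polynomial $q$ we have $\langle q,y\rangle=\sum_j\psi_j\langle w^jq,x\rangle=\langle q\psi,x\rangle$, and so

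$$|\langle q\psi,x\rangle|\le B\|q\|_{\mathcal H^2}.\tag{6}$$

This extends to every $q\in\mathcal H^\infty$, because the Fejér means of $q$ converge to it boundedly and almost everywhere on the circle.

STEP 2. Let $\chi$ be the outer function with $\chi(0)>0$ and boundary modulus $(1+|\psi|^2/\rho^2)^{-1/2}$. Its coefficients are real, $|\chi|\le1$, and $|\chi\psi|\le\rho$. Jensen's inequality gives

$$\log\chi(0)=-\frac1{4\pi}\int_0^{2\pi}\log\{1+|\psi(e^{i\theta})|^2/\rho^2\}\,d\theta\ge-\tfrac12\log2 .$$

Thus $\omega=\chi\psi/\chi(0)$ satisfies $\omega(0)=1$ and $\|\omega\|_\infty\le\sqrt2\rho$. Applying (6) to $q\chi/\chi(0)$ gives $|\langle q,\omega(S)x\rangle|\le\sqrt2B\|q\|_{\mathcal H^2}$ for every polynomial $q$. Hence $\|\omega(S)x\|_\lambda\le\sqrt2B$.

STEP 3. Let $\varphi$ be the Fejér mean with coefficients $\varphi_j=(1-j/n^2)_+\,\omega_j$. Then $\varphi(0)=1$ and $\|\varphi\|_\infty\le\|\omega\|_\infty$.

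Since $up'(u)=h(u)-p(u)$, the function $\xi(t)=x(\lambda e^{-t})$ is Lipschitz with constant $2A$. Laguerre's equation is $(te^{-t}L_j')'=-je^{-t}L_j$. It shows that the $L_j'/\sqrt j$, $j\ge1$, are orthonormal for the weight $te^{-t}$, and that the coefficients of $\xi'$ in this system are $\sqrt j\,x_j$. Bessel's inequality gives $\sum jx_j^2\le4A^2$. Therefore $\|S^jx\|_\lambda\le2Aj^{-1/2}$.

Split $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ carries the coefficients of index less than $n$. Then

$$\|(\omega-\varphi)(S)x^{(2)}\|_\lambda\le4A\|\omega\|_\infty n^{-1/2},$$

and, by the Cauchy–Schwarz inequality,

$$\|(\omega-\varphi)(S)x^{(1)}\|_\lambda\le\sum_{j=1}^{n-1}\frac j{n^2}|\omega_j|\,\frac{2A}{\sqrt j}\le\frac{2A\|\omega\|_\infty}n .$$

The two bounds add up to at most $9A\rho n^{-1/2}$. As $\varphi(S)x=\varphi(S)p-\gamma$, the lemma follows. ∎

### 2.3 The random term

The function $\ell$ may have jumps or a singular part. The argument below uses only its monotonicity and (F2).

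**LEMMA 4.** *There are absolute constants $C_0\ge9$ and $C$ such that, with probability at least $1-C/n$,*

$$\int_0^{1/4}(p_n-p)^2\,du\le C_0^2A^2\,\frac{\log n}n .$$

*On this event $\|p_n-p\|_\lambda\le\tau(\lambda)$ for all $\lambda\le1/4$.*

**PROOF.** We may assume that $n$ exceeds any given absolute constant. Let $\Gamma_i$ be the partial sums of independent standard exponential variables. We may take

$$\ell_n(s)=\ell(V(s)),\qquad V(s)=\Gamma_i/\Gamma_{n+1},\qquad i=\max(m,\lfloor ns\rfloor)+1 .$$

For $q\in\mathbb Z$ put $N_q=2^qm$ and $I_q=[N_{q-1}/n,N_q/n)$. Let $q_1$ be the least $q$ with $N_q>n/4$. Then $1\le q_1<2m$ and $N_{q_1}\le n/2$. For $q\le q_1$ put $\delta_q=\sup_{s\in I_q}|\log(V(s)/s)|$.

STEP 1. We show that, with probability at least $1-C/n$,

$$\sum_{q\le q_1}N_q\delta_q^2\le Cm.\tag{7}$$

We have $Ee^{t(\Gamma_1-1)}\le e^{t^2}$ for $|t|\le1/2$. Doob's inequality therefore gives

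$$P\Big\{\max_{i\le N}|\Gamma_i-i|\ge w\sqrt N\Big\}\le2\exp\{-\tfrac14\min(w^2,w\sqrt N)\}.\tag{8}$$

Divide the indices into the block $(0,N_0]$, numbered 0, and the blocks $(N_{q-1},N_q]$ for $1\le q\le q_1$. Let $W_q$ be the largest absolute partial sum of the centered exponentials in block $q$, divided by the square root of the length of the block.

Every block has length at least $m$. By (8), the independent variables $Y_q=\min(W_q^2,W_q\sqrt m)$ satisfy $P(Y_q\ge y)\le2e^{-y/4}$, so that $Ee^{Y_q/8}\le3$. Hence

$$P\Big\{\sum Y_q>32m\Big\}\le3^{2m}e^{-4m}\le1/n .$$

Since $W_q^2\le Y_q+Y_q^2/m$, we get $\sum W_q^2\le Cm$ outside this event.

Next, $P(\Gamma_i\le e^{-2}i)\le(e^{-2}i)^i/i!\le e^{-i}$. Using (8) once more, we see that outside a further event of probability $C/n$,

$$\Gamma_i>e^{-2}i\ \text{ for all }i>m,\qquad|\log(\Gamma_{n+1}/n)|\le C(m/n)^{1/2}.$$

Now write $V(s)/s$ as the product of $\Gamma_i/i$, $i/(ns)$ and $n/\Gamma_{n+1}$. For $1\le q\le q_1$ this gives

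$$N_q^{1/2}\delta_q\le C\Big\{\sum_{r=0}^q2^{-(q-r)/2}W_r+N_q^{-1/2}+(N_qm/n)^{1/2}\Big\}.$$

By Young's convolution inequality the squares sum to at most $Cm$. In particular $\delta_1\le C$. For $q\le0$ we have $\delta_q\le\delta_1+1+|q|$, and these terms also contribute at most $Cm$. This proves (7).

STEP 2. Assume (7). Since $1/4\in I_{q_1}$ and $\delta_{q_1}^2\le Cm/n$, we have $V(1/4)\le1/2$. Put $\bar\ell(s)=\ell(\min(s,1/2))$, which satisfies the inequality in (F2) for all $s>0$. On $(0,1/4)$, the function $|\ell_n-\ell|$ equals $f=|\bar\ell\circ V-\bar\ell|$.

Write $I_q=[t/2,t)$ and $\delta=\delta_q$. By monotonicity,

$$\int_{I_q}f\le t\int_{t/2}^t\{\bar\ell(se^{-\delta})-\bar\ell(se^\delta)\}\frac{ds}s=t\int_{-\delta}^\delta\{\bar\ell(te^w/2)-\bar\ell(te^w)\}\,dw\le2At\delta .$$

For $u\in I_q$ it follows that

$$Hf(u)\le4AN_q^{-1/2}\sum_{r\le q}2^{-(q-r)/2}N_r^{1/2}\delta_r .$$

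Young's inequality and (7) give $\int_0^{1/4}(Hf)^2\le CA^2m/n$. Finally, $p_n-p=-SH(\ell_n-\ell)$ by Lemma 1, and $S$ is a contraction. ∎

**PROOF OF THEOREM 1.** Conditions (F1–2) imply $\gamma\log2\le A$. Hence $\gamma\in[0,2A]$, and truncation does not increase the error.

Work on the event of Lemma 4. Fix $\lambda$ and $K$ with $\rho=\|K\|\le R$, and let $\eta=\max\{\rho\tau(\lambda),B(\lambda,K)\}$. We may assume $\eta<2A$. Define $\lambda'\le\lambda$ by $\rho\tau(\lambda')=\eta$. Then $n\lambda'>2$, so the power of two $\lambda_0\in(\lambda'/2,\lambda']$ lies in $[1/n,1/4]$. The number $\eta_0=\rho\tau(\lambda_0)$ satisfies

$$B(\lambda_0,K)\le\eta\le\eta_0\le\sqrt2\,\eta .$$

Take $\varphi_0$ from Lemma 3 at the bandwidth $\lambda_0$. By (4) and Lemma 4,

$$\|\varphi_0(S)p_n-\gamma\|_{\lambda_0}\le\sqrt2\eta_0+\sqrt2\eta_0+9A\rho n^{-1/2}\le4\eta_0 .$$

Both $d(\lambda_0,\varphi_0)$ and $|c(\lambda_0,\varphi_0)-\gamma|$ are therefore at most $4\eta_0$. So $(\lambda_0,\varphi_0)$ is admissible, and $J(\hat\lambda,\hat\varphi)\le J(\lambda_0,\varphi_0)\le6\eta_0$.

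Apply Lemma 2 to these two admissible pairs, giving the index 1 to the one with the smaller bandwidth. Since $d_2(\lambda_2/\lambda_1)^{1/2}\le4R\tau(\lambda_1)$,

$$|c_1-c_2|\le2Rd_1+4R\|\varphi_1\|_\infty\tau(\lambda_1)\le4R\,J(\lambda_1,\varphi_1)\le24R\eta_0 .$$

Thus $|\hat\gamma_n-\gamma|\le28R\eta_0\le40R\eta$, which is the first assertion. The exceptional event contributes at most $CA^2/n$ to the mean square error, and $M_n(F,R)\ge4/n$. The second assertion follows. ∎

### 2.4 The best kernel for a given distribution

In this section constants may depend on $F$, $K$ and the exponents. For $t>0$ we have $t\Phi(-t)=t^2\int_0^\infty e^{-ty}\ell(e^{-y})\,dy$. Hence (F1) gives

$$t\Phi(-t)\to\gamma\ \text{ as }t\downarrow0,\qquad|\Phi(x+iy)|\le C/|x|\ \text{ for }-1\le x<0.\tag{9}$$

**LEMMA 5.** *If $B(\lambda,K)=O(\lambda^\alpha)$ for some kernel $K$ and some $\alpha>0$, then $\alpha^*\ge\alpha$.*

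**PROOF.** The function $\hat K$ is analytic for $\operatorname{Re}z>-1/2$ and bounded for $\operatorname{Re}z\ge-1/4$, and $\hat K(0)=1$. For $-1/2<\operatorname{Re}z<0$, Fubini's theorem gives $\int_0^\infty u^{-z-1}\gamma(u,K)\,du=\hat K(z)\Phi(z)$, with absolute convergence. Consequently

$$\hat K(z)\Phi(z)=-\frac\gamma z+\int_0^1u^{-z-1}\beta(u,K)\,du+\int_1^\infty u^{-z-1}\gamma(u,K)\,du.\tag{10}$$

Fix $0<\alpha'<\alpha$. Both integrals are analytic and bounded in the strip $-1/4<\operatorname{Re}z<\alpha'$.

Let $D$ be a nonzero constant multiple of $z\hat K(z)/(z+1)$ with $|D|\le1$ on $\operatorname{Re}z>-1/4$. By (10), $D\Phi$ extends to a bounded analytic function in the strip. So $\Phi$ extends meromorphically. Its poles are among the zeros of $D$ and have nonnegative real part. The Blaschke condition for $D$ gives the first half of (3), with $\alpha'$ in place of $\alpha$.

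Choose a real $x_1>\alpha'+1$ with $D(x_1)\ne0$. For $0\le x\le\alpha'$, subharmonicity gives

$$\frac1\pi\int\frac{x_1-x}{(x_1-x)^2+y^2}\,\log\frac1{|D(x+iy)|}\,dy\le\log\frac1{|D(x_1)|}.$$

Since $\log^+|\Phi|\le C+\log(1/|D|)$, the second half of (3) follows. ∎

**LEMMA 6.** *If $0<\alpha<\alpha^*$, there is a kernel $K$, continuously differentiable on $[0,\infty)$, with $\beta(u,K)=O(u^\alpha)$ on $(0,1]$. Moreover, $\alpha^*>0$ implies*

$$\ell(t)=\gamma\log(1/t)+O(1)\quad\text{as }t\downarrow0.\tag{11}$$

**PROOF.** Choose $\alpha'>\alpha$ for which the continuation exists and (3) holds. By (9), $\Phi$ has a simple pole at 0 with residue $-\gamma$.

Let $\Pi$ be the half-plane $\operatorname{Re}z>-3$. By (3), the nonzero poles of $\Phi$ in $\operatorname{Re}z<\alpha'$ are the zeros of a Blaschke product $\Theta$ on $\Pi$. We normalize it by $\Theta(0)>0$. The function

$$G(z)=\frac z{z+2}\,\Theta(z)\Phi(z)$$

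is analytic for $-1<\operatorname{Re}z<\alpha'$, and $|G|\le|\Phi|$ there.

Put $W(y)=\int_{-1}^{\alpha'}\log^+|\Phi(x+iy)|\,dx$. By (3) and (9), $\int W(y)(1+y^2)^{-1}dy<\infty$. The mean value inequality on discs of a fixed small radius gives

$$\log^+|G(x+iy)|\le C\int_{y-1}^{y+1}W(t)\,dt,\qquad-\tfrac12\le x\le\alpha .$$

Let $\Omega$ be the outer function on $\Pi$ with $\Omega(0)>0$ and

$$\log|\Omega(x+iy)|=-C_1\int\frac{(x+3)\,W(t)}{(x+3)^2+(y-t)^2}\,dt .$$

Then $|\Omega|\le1$. If $C_1$ is large enough, $|\Omega G|\le1$ on the strip $-1/2\le\operatorname{Re}z\le\alpha$. Define

$$\Psi(z)=\frac{\Omega(z)\Theta(z)}{\Omega(0)\Theta(0)}\Big(1+\frac z4\Big)^{-3},\qquad K(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\Psi(z)v^{-z-1}\,dz .$$

The integral does not depend on $x>-3$. It is real, because $\Psi(\bar z)=\overline{\Psi(z)}$. Letting $x\to\infty$ shows that $K(v)=0$ for $v\ge1$. Taking $x=-5/2$ shows that $K$ is continuously differentiable on $[0,\infty)$. Fourier inversion gives $\int K=\Psi(0)=1$. So $K$ is a kernel.

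By Fubini's theorem,

$$\gamma(u,K)=\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}\Psi(z)\Phi(z)u^z\,dz .$$

In the strip, $\Psi\Phi$ has only the pole at 0 and is $O(|z|^{-3})$ at infinity. Moving the line of integration to $\operatorname{Re}z=\alpha$ gives $\gamma(u,K)=\gamma+O(u^\alpha)$.

For (11), integrate this relation:

$$\gamma\log\frac1t+O(1)=\int_t^1\gamma(u,K)\frac{du}u=\int\!\!\int_s^{s/t}K(v)\,dv\ \nu(ds).$$

The inner integral is $1+O(s)$ for $s>t$ and $O(s/t)$ for $s\le t$. By (F2), the right side is $\ell(t)+O(1)$. ∎

**PROOF OF THEOREM 3.** The constant kernel has bounded bias, so the exponent 0 is attained in each part. Part (i) then follows from Lemmas 5 and 6.

Let $0<\kappa<\kappa^*$. Then $\alpha=\kappa/(1-2\kappa)<\alpha^*$. The kernel of Lemma 6 with $\lambda_n=n^{2\kappa-1}$ attains $\kappa$ in (ii), and also in (iii) by (2). It remains to show that no exponent above $\kappa^*$ is attained.

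In (ii), $\kappa>1/2$ is impossible because $M\ge4/n$, so it suffices to consider $0<\kappa<1/2$. If $\kappa$ is attained, there are $\lambda_n\ge C^{-1}n^{2\kappa-1}$ with $B(\lambda_n,K)\le Cn^{-\kappa}$. As $B$ is monotone, $B(\lambda,K)=O(\lambda^{\kappa/(1-2\kappa)})$. Lemma 5 gives $\kappa\le\kappa^*$.

In (iii), suppose that $\kappa>0$ is attained. The limit in (2) is nondegenerate, so both $(n\lambda_n)^{-1/2}$ and $\beta(\lambda_n,K)$ are $O(n^{-\kappa})$. In particular $\kappa<1/2$. Near zero, $b$ is bounded and $\beta(u,K)=\int b(uv)K(v)\,dv$. This is a Lipschitz function of $\log u$, because $K$ has bounded variation. Every small $u$ lies between $\lambda_n$ and $\lambda_{n+1}$ for some large $n$, and then

$$|\beta(u,K)|\le Cn^{-\kappa}+Cn^{-1/2},\qquad u\ge C^{-1}n^{2\kappa-1}.$$

Thus $\beta(u,K)=O(u^{\kappa/(1-2\kappa)})$, and Lemma 5 applies again. ∎

**PROOF OF THEOREM 4.** We may write $\log^+X_{n-k,n}=\ell(\Gamma_{k+1}/\Gamma_{n+1})$. By (8), the ratio $\Gamma_{k+1}/\Gamma_{n+1}$ lies in $[k/(2n),2k/n]$ outside an event of probability $O(1/n)$. Off that event, (F2) gives

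$$\bar\gamma_n=\{\ell(k/n)+O(1)\}/\log(n/k),$$

with a nonrandom bound on the $O(1)$ term. Since $0\le\gamma_n^*\le2\log n$, events of probability $O(1/n)$ contribute $O(n^{-1}\log^2n)$ to the mean square error. The first assertion now follows from (F1).

Let $0<\alpha<\alpha^*$, and take $K$ from Lemma 6. By (11), $\bar\gamma_n-\gamma=O(1/\log n)$ off the same event. For large $n$ we have $F\in\mathcal F(\log n)$ and $\|K\|\le\log n$. Theorem 1 with $\lambda=n^{-1/(2\alpha+1)}$ gives

$$|\hat\gamma_n-\gamma|\le C(\log n)^{5/2}n^{-\alpha/(2\alpha+1)}$$

outside another event of probability $O(1/n)$. Off both events, $\gamma_n^*=\hat\gamma_n$ for large $n$. As $\alpha<\alpha^*$ is arbitrary, the second assertion follows. ∎

### 2.5 Lower bounds

Let $g$ be a function on $(0,1)$, bounded away from 0 and $\infty$, with a limit at 0. The formula $Q(1-s)=\exp\int_s^1g(u)\,du/u$ defines a law satisfying (F1–3) with $\gamma=g(0+)$. The hazard rate of $\log X$ at $\ell(s)$ is $1/g(s)$.

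Suppose that $g_0=g_1$ on $[\lambda,1)$ and that $g_1$ equals a constant $1/a_1$ on $(0,\lambda)$. The two laws agree below their common quantile $Q(1-\lambda)$. Let $r(y)$ be the hazard rate of $\log X$ at $\ell(\lambda)+y$ under $g_0$, and let $P_0,P_1$ be the laws of the samples. The Kullback–Leibler divergence of $P_1$ from $P_0$ is

$$\mathrm{KL}=n\lambda\int_0^\infty e^{-a_1y}\Big\{a_1\log\frac{a_1}{r(y)}-a_1+r(y)\Big\}dy\le n\lambda\int_0^\infty e^{-a_1y}\frac{(r(y)-a_1)^2}{r(y)}\,dy.\tag{12}$$

For any event $E$ we have the standard inequalities

$$P_1(E)\log\frac1{P_0(E)}\le\mathrm{KL}+\log2,\qquad P_0(E)+P_1(E^c)\ge\tfrac12e^{-\mathrm{KL}}.\tag{13}$$

The first follows by data processing. For the second see Tsybakov (2009, Lemma 2.6).

**PROOF OF THEOREM 2.** Put $\alpha=1/(R-1)\le1$ and

$$g_0(s)=(1+s^\alpha)/2,\qquad g_1(s)=g_0(\max(s,\lambda)).$$

The corresponding laws $F_0,F_1$ belong to $\mathcal F(1)$. Their indices $\gamma_0,\gamma_1$ differ by $\Delta=\lambda^\alpha/2$. Choose $\lambda$ so that

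$$n\lambda\alpha^2\Delta^2=(\log n)/2560 .$$

For large $n$, depending only on $R$, we have $\lambda\le1/4$ and $\Delta^2\ge n^{-2/3}$.

The kernel

$$K(v)=\alpha^{-2}(1+\alpha)\{1+\alpha-(1+2\alpha)v^\alpha\}$$

has $\int v^\alpha K(v)\,dv=0$ and $\|K\|=1+1/\alpha=R$. Hence $M_n(F_0,R)\le4R^2/n$. The constant kernel gives $M_n(F_1,R)\le1/(n\lambda)$.

Here $1\le a_1\le r(y)\le2$, and so

$$r(y)-a_1\le4\{g_0(\lambda)-g_0(\lambda e^{-2y})\}\le8\alpha\Delta y .$$

By (12), $\mathrm{KL}\le128\,n\lambda\alpha^2\Delta^2=(\log n)/20$.

If the ratio in the theorem exceeds $R^2$ at $F_0$, there is nothing to prove. Otherwise let $E=\{|T_n-\gamma_0|\ge\Delta/2\}$. For large $n$, Markov's inequality gives

$$P_0(E)\le16R^4(\log n)/(n\Delta^2)\le n^{-1/4}.$$

By (13), $P_1(E)\le1/2$ for large $n$. The mean square error at $F_1$ is then at least

$$\frac{\Delta^2}8=\frac{(R-1)^2\log n}{20480\,n\lambda}\ge\frac{R^2}{81920}(\log n)\,M_n(F_1,R).\qquad∎$$

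**PROOF OF THEOREM 5.** Let $\lambda_j=e^{-j!}$ and $\Delta_j=\lambda_j^\alpha$. For $\varepsilon_j\in\{1,2\}$ take

$$g(s)=1+\sum_{j\ge1}\varepsilon_j\Delta_j1_{\{s<\lambda_j\}},\qquad\text{so that}\qquad\Phi(z)=-\frac1z\Big\{1+\sum_{j\ge1}\varepsilon_je^{j!\,(z-\alpha)}\Big\}.$$

The series is bounded on $\operatorname{Re}z\le\alpha'$ for each $\alpha'<\alpha$. By Hadamard's gap theorem, the line $\operatorname{Re}z=\alpha$ is a natural boundary. Thus $\alpha^*=\alpha$ for every choice of the $\varepsilon_j$.

We choose the $\varepsilon_j$ in turn. Let $n_j=\lceil\lambda_j^{-2\alpha-1}\rceil$. Given $\varepsilon_1,\dots,\varepsilon_{j-1}$, consider the two laws obtained by stopping the series for $g$ at its $j$th term, with $\varepsilon_j=1$ or $2$. Their indices are at least 1 and differ by $\Delta_j$. For samples of size $n_j$, (12) gives $\mathrm{KL}\le n_j\lambda_j\Delta_j^2\le2$. By (13), under one of these laws $T_{n_j}$ errs by at least $\Delta_j/2$ with probability at least $e^{-2}/4$. Fix $\varepsilon_j$ accordingly.

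The later terms change the law of this sample by at most $n_j\lambda_{j+1}\to0$ in total variation, and they change $\gamma$ by $o(\Delta_j)$. Since $\Delta_j\ge n_j^{-\alpha/(2\alpha+1)}$, the theorem follows. ∎
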